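# Janus: Correlations and partial correlations from one matrix variate instance, without sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** One $f\times m$ matrix is drawn from the matrix variate normal distribution with column covariance $A$ and row covariance $B$. We determine how well the correlations of $A$ can be estimated when nothing is sparse and $B$ is an arbitrary unknown positive definite matrix. For well-conditioned $A$, the minimax squared error has order $\Lambda^2/n$, where $n=\min(f,m)$ and $\Lambda=\log(em)/\log(em/n)$. For $f=m^\gamma$ with $\gamma<1$ we find the exact constant: the ratio to the risk under independent rows is $1,4,9,\dots$, with jumps at $\gamma=2/3,4/5,6/7,\dots$. The optimal estimator is a weighted sum of outer products of the Gram–Schmidt vectors of the rows. Read in reverse order, the same vectors estimate the precision matrix. Hence one square matrix gives all correlations and partial correlations of two well-conditioned factors to within $O(m^{-1/2}\log^{3/2}m)$. Without conditioning assumptions, the effective sample size is, up to logarithms, the larger of the effective ranks of $A$ and $B$, capped at $f$.

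## 1. Introduction

Many data sets come as a single table in which both rows and columns are correlated. Genes are measured on arrays that share batches, and sensors are read at successive times. The standard model for such a table is

$$X\sim\mathcal N_{f,m}(0,A\otimes B),\qquad\text{that is,}\qquad X=B^{1/2}ZA^{1/2},\tag{1}$$

where $Z$ has independent standard normal entries. The $m\times m$ matrix $A$ describes the columns, and the $f\times f$ matrix $B$ describes the rows. The zeros of $A^{-1}$ and $B^{-1}$ define two graphs.

Zhou [23] showed that one such matrix can suffice to estimate both factors, and asked how sparse their inverses must be. The Gemini method of that paper has two stages. First, the cosines between columns estimate the correlations of $A$, with error of order $\sqrt{\log(m\vee f)}\,\|B\|_F/\operatorname{tr}B$. The ratio $(\operatorname{tr}B)^2/\|B\|_F^2$ is Efron's effective sample size [6]. It stays bounded when the rows are equicorrelated or form a random walk, and the cosines are then inconsistent. Second, sparsity is used to pass from correlations to partial correlations. A flip-flop variant also uses sparsity to estimate and remove the dependence between rows.

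It is not clear that anything can be done without these assumptions. For a square matrix, the likelihood maximized over $B$ does not depend on $A$ at all. We show that, for entrywise estimation, arbitrary row dependence nevertheless costs very little, and we compute the cost.

### 1.1. Our approach and contributions

Apply the Gram–Schmidt process to the rows of $X$, obtaining $q_1,q_2,\dots$. The law of these vectors is free of $B$. We show that the matrices $q_kq_k^T$ behave like independent noisy observations of an analytic curve, which runs from $A/\operatorname{tr}A$ at $k=0$ to $A^{-1}/\operatorname{tr}A^{-1}$ at $k=m$. Estimating the covariance and the precision matrix thus becomes polynomial regression at the two ends of one curve. We call the method Janus, since it looks both ways.

We obtain four main results.

1. **The minimax rate.** If $A$ has bounded condition number and $B$ is arbitrary, correlations are estimable at rate $f^{-1/2}$ when $f\le m^{1-\delta}$, and at rate $m^{-1/2}\log m$ when $f\ge m$. The upper and lower bounds match for all $f$ and $m$.
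2. **The exact constant.** Unknown dependence is asymptotically free below $f=m^{2/3}$. Beyond that point the risk is multiplied by $4$, then by $9$, and so on.
3. **Partial correlations.** If $f\ge m-1$, a partial correlation has exactly the same minimax risk as a correlation. In general, it is consistently estimable if and only if $\log(f\wedge m)/\log m\to1$.
4. **The effective sample size.** Given enough rows, correlations are estimable when either factor has large effective rank. That factor need not be $B$.

Section 2 defines the estimators, and Section 3 states the results and reviews related work. Section 4 gives the concentration bounds, and Section 5 gives the reduction behind the lower bounds. We conclude in Section 6. All proofs are in the appendices.

### 1.2. Notation

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise norms. For a random variable, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The condition number is $\kappa(A)$, and the effective rank is $\mathbf r(A)=\operatorname{tr}A/\|A\|\ge m/\kappa(A)$.

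Put $\Omega=A^{-1}$, $A_*=mA/\operatorname{tr}A$ and $\Omega_*=m\Omega/\operatorname{tr}\Omega$. Let $\rho_{ij}(A)=a_{ij}/\sqrt{a_{ii}a_{jj}}$, so the partial correlations are $-\rho_{ij}(\Omega)$. For an estimated matrix we set $\rho_{ii}=1$, clip $\rho_{ij}$ to $[-1,1]$, and set it to zero if either diagonal entry is not positive. For $1\le n\le r$, define

$$\Lambda(n,r)=\frac{\log(er)}{\log(er/n)}=1+\frac{\log n}{\log(er/n)}\le\log(en).$$

Constants $c,C$ are absolute, except that they may depend on $K$ in statements involving a bound $\kappa(A)\le K$. Throughout, $m\ge2$ and $A,B\succ0$.

## 2. The model and the method

### 2.1. Problem definition

Fix $K>1$. For one observation from (1), define

$$\mathcal R(f,m)=\inf_\delta\ \sup_{\kappa(A)\le K,\ B\succ0}\mathbb E\big(\delta(X)-\rho_{12}(A)\big)^2 .$$

Define $\mathcal R^\dagger(f,m)$ in the same way, with $\rho_{12}(\Omega)$ as the target. If $B$ were known, we could make the rows independent, and the first risk would be $(1+o(1))/f$.

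### 2.2. The Gram–Schmidt basis

We may write $X=TY$, where $T$ is the lower triangular Cholesky factor of $B$ and $Y$ has independent rows $y_k\sim\mathcal N(0,A)$. Let $q_1,\dots,q_{f\wedge m}$ be the orthonormal Gram–Schmidt vectors of the rows of $X$. If $f=m-1$, let $q_m$ complete the basis.

**Lemma 2.1.** *(i) The matrices $X$ and $Y$ have the same Gram–Schmidt vectors.*

*(ii) If $f\ge m-1$, the law of $(q_mq_m^T,\dots,q_1q_1^T)$ under $A$ equals the law of $(q_1q_1^T,\dots,q_mq_m^T)$ under $A^{-1}$.*

### 2.3. The Janus estimators

Given integers $L\le N\le f\wedge m$, put $x_k=(k-1)/N$. Let $\hat\Pi(x)=\sum_{i<L}\hat\Pi_ix^i$ be the matrix polynomial that minimizes $\sum_{k\le N}\|mq_kq_k^T-\Pi(x_k)\|_F^2$. Our estimator of $A_*$ is

$$\hat A=\hat\Pi(0)=m\sum_{k=1}^Nw_k\,q_kq_k^T .\tag{2}$$

The least squares weights $w_k$ depend only on $N$ and $L$. Given a lower bound $r_*\ge1$ on $\mathbf r(A)$, we take

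$$N=f\wedge\lfloor r_*/24\rfloor,\qquad L=1\vee\left\lceil\frac{\log N}{2\log(r_*/12N)}\right\rceil ,\tag{3}$$

and we set $\hat A=I$ if $N=0$.

If $f\ge m-1$, we define $\hat\Omega$ by applying the same formulas to $q_m,q_{m-1},\dots$. In that case $r_*$ is a lower bound on $\mathbf r(\Omega)$. One QR decomposition yields both estimators. To estimate $B$ and $B^{-1}$, we transpose $X$.

## 3. Theoretical results

**Theorem 3.1.** *Let $1\le r_*\le\mathbf r(A)$, $n=f\wedge r_*$ and $\Lambda=\Lambda(n,r_*)$. For every $B$, every $p\ge2$ and all $i,j$,*

$$\|\rho_{ij}(\hat A)-\rho_{ij}(A)\|_p\le C\Lambda\sqrt{p/n}.$$

*In particular, with probability at least $1-m^{-2}$,*

$$\|\rho(\hat A)-\rho(A)\|_{\max}\le C\Lambda\sqrt{\frac{\log m}{n}}.$$

**Theorem 3.2.** *Let $f\ge m-1$ and $1\le r_*\le\mathbf r(\Omega)$. For every $B$, the bounds of Theorem 3.1 hold for $\rho(\hat\Omega)-\rho(\Omega)$, with $n=r_*$ and $\Lambda=\log(er_*)$.*

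The factor $\Lambda$ cannot be removed.

**Theorem 3.3.** *Fix $K>1$ and put $n=f\wedge m$. For all $f\ge1$ and $m\ge2$,*

$$c\,\frac{\Lambda(n,m)^2}{n}\le\mathcal R(f,m)\le C\,\frac{\Lambda(n,m)^2}{n}.$$

*If $f\ge m-1$, then $\mathcal R^\dagger(f,m)=\mathcal R(f,m)\asymp m^{-1}\log^2m$.*

**Theorem 3.4.** *Fix $K>1$ and an integer $L\ge1$. Suppose that $m\to\infty$ and*

$$\frac{\log f}{\log m}\to\gamma\in\Big(\frac{2L-2}{2L-1},\ \frac{2L}{2L+1}\Big).$$

*Then $f\,\mathcal R(f,m)\to L^2$. The estimator (2) with $r_*=m/K$ attains this limit. Moreover, uniformly over $\kappa(A)\le K$ and $B\succ0$,*

$$\frac{\sqrt f\,\big(\rho_{12}(\hat A)-\rho_{12}(A)\big)}{L\,\big(1-\rho_{12}(A)^2\big)}\ \Longrightarrow\ \mathcal N(0,1).$$

Thus the usual confidence interval for a correlation, centered at (2) and widened by the factor $L$, is asymptotically valid for every $B$. The limit $L^2$ does not depend on $K$.

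### 3.1. Discussion

We first return to the simultaneous estimation problem of [23]. For a square matrix and entrywise loss, it requires no sparsity.

**Corollary 3.5.** *Let $|f-m|\le1$ and $\kappa(A),\kappa(B)\le K$. With probability at least $1-Cm^{-2}$, every entry of $\rho(A)$, $\rho(B)$, $\rho(A^{-1})$ and $\rho(B^{-1})$ is estimated to within $\lambda=Cm^{-1/2}\log^{3/2}m$.*

*On this event, thresholding the estimated partial correlations at $\lambda$ selects no false edge in either graph, and it selects every edge of strength greater than $2\lambda$. If a graph has maximum degree $d$, its thresholded matrix has operator norm error at most $2\lambda d$.*

Theorem 3.2 needs no lower bound on the eigenvalues of $\Omega$. For example, it covers a Brownian sheet on a square grid, where $\mathbf r(\Omega)\ge m/4$ although Efron's effective sample size is bounded. Theorem 3.1 can also replace the first stage of Gemini, because the second stage needs only an entrywise error bound [23, Theorem 4.5]. Projecting $\rho(\hat A)$ onto the correlation matrices in the entrywise norm at most doubles its error.

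The next result shows that some condition on one of the two factors is necessary.

**Theorem 3.6.** *Let $1\le r_A\le m/2$, $1\le r_B\le f$ and $n=f\wedge(r_A\vee r_B)$. Then*

$$\frac cn\ \le\ \inf_\delta\ \sup_{\mathbf r(A)\ge r_A,\ \mathbf r(B)\ge r_B}\mathbb E\big(\delta(X)-\rho_{12}(A)\big)^2\ \le\ \frac{C\log^2(en)}n .$$

**Remarks.** The Janus estimators use only the spans of the first $k$ rows. Their guarantees therefore hold for $X=TY$ with any invertible lower triangular $T$, even one that depends on $Y$. This covers elliptical rows, stochastic volatility and explosive autoregressions with scalar coefficients. Unknown column means can be removed by taking $f-1$ contrasts of the rows.

The bound $r_*$ must be supplied. In Theorem 3.4, the choice $r_*=m/\log m$ works equally well and needs no knowledge of $K$. The lower bounds in Theorems 3.3 and 3.4 use the full range of $B$. If $B$ is known to be well conditioned, the cosines already converge at rate $f^{-1/2}$.

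### 3.2. Partial correlations with fewer rows than columns

If $f<m-1$, the far end of the curve is not observed. We can still reach it by analytic continuation. Put

$$b_K=16K^3,\qquad \chi(z)=-\frac{\log\big(1-(1-e^{-b_K})z\big)}{b_K},$$

$$N=f\wedge\Big\lfloor\frac m{2(144K)^2}\Big\rfloor,\qquad d=\Big\lfloor\frac{\log N}{4\log(144m/N)}\Big\rfloor .$$

Fit $\hat\Pi$ with $L=2d$. Let $\tilde\Omega$ be the sum of the first $d$ Taylor coefficients of $z\mapsto\hat\Pi(m\chi(z)/N)$ at zero. If $N=0$ or $d=0$, set $\tilde\Omega=I$.

**Theorem 3.7.** *Fix $K>1$ and put $\Lambda=\Lambda(f\wedge m,m)$. Then*

$$ce^{-C\Lambda}\le\mathcal R^\dagger(f,m)\le\sup_{\kappa(A)\le K,\ B\succ0}\mathbb E\|\rho(\tilde\Omega)-\rho(\Omega)\|_{\max}^2\le Ce^{-c\Lambda}.$$

*As $m\to\infty$, consistent estimation is therefore possible if and only if $\log(f\wedge m)/\log m\to1$.*

In particular, if $f\asymp m$, all four matrices in Corollary 3.5 are estimable entrywise at a polynomial rate.

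### 3.3. Related work

Work following [23] treats unknown means [13], tests for edges [3] and the penalized likelihood [20], under sparsity and spectral conditions. Franks, Oliveira, Ramachandran and Walter [7] remove both conditions when enough replicates are available; see also [12]. They observed that an unknown second factor caps the useful sample size, and that one may discard part of the data. Their operator and Frobenius norm bounds do not give consistency from one matrix.

The closest earlier method is the right singular vector projection of Shah, Frot, Thanei and Meinshausen [19], which is (2) with $L=1$. They proved that its law is unaffected by mixing the rows. For well-conditioned $A$, they bounded its entrywise error by $\sqrt{(\log m)/N}+N/m$, which is at best of order $m^{-1/3}$. They reduce the bias by averaging over blocks of rows. For general $B$ this does not reduce the variance, since all blocks may have nearly the same span. We remove the bias to every order and show that the resulting increase in variance is unavoidable.

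For independent samples, Verzelen and Gassiat [22] and Kong and Valiant [15] studied the estimation of a conditional variance without sparsity. The consistency threshold in Theorem 3.7 has the same form as theirs, but here the samples are arbitrarily dependent.

Several of our tools are known. The law of a single Gaussian row space is studied in [4]. The limits of $R_k$ and $R_kAR_k$ in Section 4 appear in work on sketching [5] and interpolation [11]; we prove the sharp error bounds that we need. Reduction by the triangular group goes back to James and Stein [14] and was used for separable covariances in [8]. Moment matching in lower bounds goes back at least to [17].

## 4. Concentration bounds for the Gram–Schmidt basis

In this section we normalize $\|A\|=1$. We write $r=\operatorname{tr}A=\mathbf r(A)$ and $\sigma_v^2=v^TAv$, and we assume that $r$ exceeds a sufficiently large absolute constant. Let $\mathcal F_k$ be generated by $y_1,\dots,y_k$, let $P_k$ be the projection onto their span, and put $R_k=I-P_k$.

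For $0\le s<m$, let $t(s)\ge0$ solve $\operatorname{tr}[tA(I+tA)^{-1}]=s$. Define

$$G(s)=(I+t(s)A)^{-1},\qquad\Gamma(s)=-G'(s)=\frac{AG(s)^2}{\operatorname{tr}(AG(s)^2)} .$$

Then $m\Gamma(0)=A_*$, and $m\Gamma(s)\to\Omega_*$ as $s\to m$. This is the curve described in Section 1.1.

**Lemma 4.1.** *For $0\le k\le2r/3$ and fixed vectors $u,v$,*

$$\|u^T(R_k-G(k))v\|_8\le C\sigma_u\sigma_v\frac{\sqrt{k+1}}r,\tag{4}$$

$$\big\|\mathbb E[(q_{k+1}^Tv)^2\mid\mathcal F_k]-v^T\Gamma(k)v\big\|_8\le C\sigma_v^2\frac{\sqrt{k+1}}{r^2}.\tag{5}$$

**Proposition 4.2.** *Let $N\le r/2$ and $w\in\mathbb R^N$. Put $F_w=\sum_kw_k(q_k^Tv)^2$ and $F_w^\circ=\sum_kw_kv^T\Gamma(k-1)v$. For $2\le p\le cr$,*

$$\|F_w-F_w^\circ\|_p\le C\big(\sqrt p\,|w|+p|w|_\infty\big)\frac{\sigma_v^2}r .\tag{6}$$

*Moreover,*

$$\Big\|F_w-F_w^\circ-\frac1r\sum_kw_k\big((y_k^Tv)^2-\sigma_v^2\big)\Big\|_2\le C\sqrt{\frac Nr}\,|w|\,\frac{\sigma_v^2}r.\tag{7}$$

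Inequality (6) is the Bernstein bound that independent vectors would satisfy. The bias is controlled by analyticity.

**Lemma 4.3.** *For $0\le s\le r/24$, the function $v^T\Gamma(s)v$ differs from its Taylor polynomial of degree $L-1$ at zero by at most $4(12s/r)^L\sigma_v^2/r$.*

## 5. Reduction to a Gaussian sequence experiment

Let $n=f\wedge m$, $v^\pm=(e_1\pm e_2)/\sqrt2$, $W=[v^+\ v^-]$ and $u_k=W^Tq_k\in\mathbb R^2$.

**Lemma 5.1.** *In the definitions of $\mathcal R$ and $\mathcal R^\dagger$, it suffices to consider estimators that depend only on $(u_k)_{k\le n}$. It also suffices to consider estimators that depend only on $(q_kq_k^T)_{k\le n}$.*

We now construct the difficult families. Put $\epsilon=\min\{3^{-10}/2,\ (K-1)/(K+1)\}$. For a signed measure $\mu$ on $[-\epsilon,\epsilon]$ and $x\in[0,1]$, define

$$g_\mu(x)=\int\frac{\mu(\mathrm dh)}{1+xh}.$$

For a probability measure $\mu$, put $\psi_\mu(x)=1-(1-x)g_\mu'(x)/g_\mu(x)$. Then $|\psi_\mu-1|\le2\epsilon$.

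Let $\nu\ne0$ be a finitely supported signed measure on $[-\epsilon,\epsilon]$ with total mass zero and total variation $\|\nu\|$. Let $\mu_0$ be the average of $|\nu|/\|\nu\|$ and its reflection about zero. For $|\theta|\le1/(2\|\nu\|)$, both $\mu_0\pm\theta\nu$ are probability measures.

Choose orthogonal subspaces $S^\pm\ni v^\pm$, each with dimension equal to the number of atoms of $\mu_0$. Put $S=S^+\oplus S^-$ and $\ell=\dim S$. Let $H_\theta$ be a symmetric matrix of norm at most $\epsilon$ that preserves $S^\pm$, vanishes on $S^\perp$, and has spectral measure $\mu_0\pm\theta\nu$ at $v^\pm$. Then $A_\theta=I+H_\theta$ satisfies $\kappa(A_\theta)\le K$, and

$$\rho_{12}(A_\theta)=\theta\int h\,\nu(\mathrm dh),\qquad\rho_{12}(A_\theta^{-1})=\theta\,\frac{g_\nu(1)}{g_{\mu_0}(1)}.\tag{8}$$

Let $\mathbb P_\theta$ be the law of $(u_k)_{k\le n}$ under $A_\theta$. Put $\Psi_\theta=\operatorname{diag}(\psi_{\mu_0+\theta\nu},\psi_{\mu_0-\theta\nu})$. Differentiation in $\theta$ gives

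$$\|\Psi_\theta(x)-\Psi_0(x)\|_F\le C|\theta|\big(|g_\nu(x)|+|g_\nu'(x)|\big).\tag{9}$$

**Proposition 5.2.** *Let $m$ be sufficiently large and $\ell\le m^{1/6}$. There is a Markov kernel, free of $\theta$, that maps $\bigotimes_{k=0}^{n-1}\mathcal N(0,\Psi_\theta(k/m))$ to a law $\mathbb Q_\theta$ such that*

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb Q_{\theta'})\le C\Big(\frac{n^2}{m^2}+\frac{\ell^3}{\sqrt m}+\sum_{k<n}\|\Psi_\theta(k/m)-\Psi_{\theta'}(k/m)\|_F^2\Big).$$

So the regression problem solved by (2) is intrinsic. For these families, an invariant estimator sees essentially only independent Gaussian vectors whose variances trace an analytic curve.

## 6. Conclusion

Entrywise estimation from one matrix needs neither weak dependence between rows nor, when the two dimensions are comparable, sparsity. We have found the minimax rate for correlations at every aspect ratio, and the exact constant in polynomial regimes. Several questions remain open: the constant at the jump points and for $f\asymp m$, the best exponent in Theorem 3.7, and whether the factors $\Lambda$ and $\sqrt{\log m}$ must multiply under maximum entrywise loss. We have not optimized the numerical constants in the tuning rules or studied them by simulation.

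## Appendix A. Proofs for Sections 2 and 4

### A.1. Proof of Lemma 2.1

The first $k$ rows of $TY$ and of $Y$ have the same span, and $T$ has positive diagonal. This proves (i).

The span of the first $k$ rows of $Y$ is $A^{1/2}\mathcal V_k$, where the chain of subspaces $\mathcal V_1\subset\mathcal V_2\subset\cdots$ has the unique orthogonally invariant law. The orthogonal complement of this span is $A^{-1/2}\mathcal V_k^\perp$. The chain $(\mathcal V_{m-k}^\perp)_k$ again has the invariant law, which proves (ii). ∎

### A.2. Two Gaussian tools

For a Sobolev function $F$ of a standard Gaussian vector and $p\ge2$, we have [18]

$$\|F-\mathbb EF\|_p\le C\sqrt p\,\big\||\nabla F|\big\|_p.\tag{10}$$

We write $Y=ZA^{1/2}$ and take gradients in $Z$. Our functions are locally Lipschitz off the set of rank-deficient matrices, which has codimension at least two. Almost every coordinate line avoids that set. The moment bounds below therefore justify both (10) and Gaussian integration by parts.

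**Lemma A.1.** *Let $0\preceq V\preceq I$, with $\tau=\operatorname{tr}V$ sufficiently large. If $Y$ has $k\le2\tau/3$ independent $\mathcal N(0,V)$ rows, then $\big\|\,\|(YY^T)^{-1}\|\,\big\|_p\le C/\tau$ for $1\le p\le\tau/10$.*

*Proof.* Put $d=\lfloor\tau\rfloor$. The vertices of $\{x\in[0,1]^m:\sum x_i=d\}$ are zero-one vectors, so $V$ dominates a convex combination of projections of rank $d$. The function $\|(ZVZ^T)^{-1}\|$ is convex and decreasing in $V$. We may therefore assume that $Y$ is a standard Gaussian $k\times d$ matrix and, by adding a row, that $k\ge2$. By [10, Proposition A.3],

$$\mathbb P\big(\|(YY^T)^{-1}\|>t^2\big)\le\Big(\frac{e\sqrt d}{t(d-k+1)}\Big)^{d-k+1}.$$

Since $d-k+1\ge\tau/3$, integration gives the claim. ∎

### A.3. Proof of Lemma 4.1

Assume $\sigma_u=\sigma_v=1$ and put $\varepsilon=\sqrt{k+1}/r$. Write $\xi\prec a$ if $\|\xi\|_p\le C_pa$ for each fixed $p$ and all sufficiently large $r$. Only finitely many values of $p$ are used. Let $Y$ consist of the first $k$ rows, drop the subscript $k$, and put

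$$M=(YY^T)^{-1},\quad D=MY,\quad V=RAR,$$

$$\alpha=\|D\|_F^2=\operatorname{tr}M,\quad\beta=\|DA^{1/2}\|_F^2,\quad\tau=\operatorname{tr}V.$$

Bars denote expectations. We always have $r/3\le r-k\le\tau\le r$. If $k=0$, then $R=G$ and $V=\tau\Gamma$, so only Step 3 is needed.

*Step 1: fluctuations.* Lemma A.1 gives $\|D\|^2=\|M\|\prec1/r$. Also $|Yv|\prec\sqrt k$ and $\sigma_{Av}\le1$. Hence

$$|Dv|\prec\varepsilon,\qquad|Pv|\prec\sqrt{k/r},\qquad|A^{1/2}Rv|\le1+|Pv|\prec1,\qquad|DARv|\le|DAv|+\|D\|\,|Pv|\prec\varepsilon.\tag{11}$$

The same bounds hold with $u$ or $Au$ in place of $v$. Direct differentiation gives

$$\mathrm dD=M\,\mathrm dY\,R-D\,\mathrm dY^TD,\qquad\mathrm dR=-R\,\mathrm dY^TD-D^T\mathrm dY\,R.\tag{12}$$

As a linear function of $\mathrm dZ$, the expression $u^T\mathrm dR\,z$ thus has norm at most $|A^{1/2}Ru|\,|Dz|+|Du|\,|A^{1/2}Rz|$. Take $z=v$ and $z=ARv$, and use symmetry in $u$ and $v$. By (11), the gradients of $u^TRv$ and $u^TVv$ are $\prec\varepsilon$.

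Since $\|\mathrm dD\|_F\le2\|M\|\|\mathrm dZ\|_F$, the gradients of $\alpha$ and $\beta$ are at most $4\|M\|\|D\|_F\prec1/r$. The gradient of $\tau=\operatorname{tr}(AR)$ is at most $2\|D\|_F\prec1$. By (10),

$$u^T(R-\bar R)v\prec\varepsilon,\quad u^T(V-\bar V)v\prec\varepsilon,\quad|\alpha-\bar\alpha|+|\beta-\bar\beta|\prec1/r,\quad\tau-\bar\tau\prec1.\tag{13}$$

*Step 2: means.* We have $u^TPz=\sum_i(Yu)_i(Dz)_i$. Gaussian integration by parts replaces the factor $(Yu)_i$ by the derivative in the direction $\mathrm dY=e_i(Au)^T$. With $z=v$ and $z=ARv$, (12) gives

$$\mathbb E\,u^TPv=\mathbb E\big[\alpha\,u^TARv-(DAu)^TDv\big],$$

$$\mathbb E\,u^TPARv=\mathbb E\big[\alpha\,u^TAVv-\beta\,u^TARv-(DAu)^TDARv-(DARAu)^TDv\big].$$

Write $O_A(1/r)$ for a matrix whose bilinear form is bounded by $C\sigma_u\sigma_v/r$. Such a matrix has trace $O(1)$. The class is stable under multiplication by symmetric contractions that commute with $A$. Since $\varepsilon^2\le1/r$, the bounds (11) and (13) turn the two identities into

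$$I-\bar R=\bar\alpha A\bar R+O_A(1/r),\qquad A\bar R-\bar V=\bar\alpha A\bar V-\bar\beta A\bar R+O_A(1/r).$$

The first gives $\bar R=(I+\bar\alpha A)^{-1}+O_A(1/r)$. Taking traces, $\operatorname{tr}[\bar\alpha A(I+\bar\alpha A)^{-1}]=k+O(1)$. Now $\bar\beta\le\bar\alpha\le C$ and $t(k)\le2$, and the derivative of $\operatorname{tr}[tA(I+tA)^{-1}]$ is at least $r/(1+t)^2$. Thus $|\bar\alpha-t(k)|\le C/r$ and $\bar R=G+O_A(1/r)$. Together with (13), this proves (4).

The second identity now gives $\bar V=(1+\bar\beta)AG^2+O_A(1/r)$. Take traces and note that $\Gamma\preceq9A/r$. We obtain $\bar V=\bar\tau\,\Gamma+O_A(1/r)$. By (13),

$$v^TVv/\tau-v^T\Gamma v\prec\varepsilon/r.\tag{14}$$

*Step 3: normalization.* Given $\mathcal F_k$, we have $q_{k+1}=z/|z|$ with $z=Ry_{k+1}\sim\mathcal N(0,V)$. Multiply the identity

$$\frac1{|z|^2}=\frac1\tau-\frac{|z|^2-\tau}{\tau^2}+\frac{(|z|^2-\tau)^2}{\tau^2|z|^2}$$

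by $(z^Tv)^2$ and take conditional expectations. The middle term contributes $-2v^TV^2v/\tau^2$. The last contributes at most $Cv^TVv/\tau^2$, by Hölder's inequality and Lemma A.1 with one row. The result is $(1+O(1/r))\,v^TVv/\tau$, so (14) proves (5). ∎

### A.4. Proof of Proposition 4.2

Assume $\sigma_v=1$ and put $\xi_k=q_k^Tv$. Write the first $N$ rows as $Y=T_0Q$, where $T_0$ is lower triangular and $Q$ has rows $q_k$. Let $\delta_k$ be the $k$th row of $T_0^{-1}\mathrm dY$.

Differentiating $Q=T_0^{-1}Y$ gives $R_k\,\mathrm dq_k=R_k\delta_k$. Orthonormality gives $q_k^T\mathrm dq_k=0$, and $q_l^T\mathrm dq_k=-q_k^T\delta_l$ for $l<k$. Therefore

$$\mathrm dF_w=2\sum_k\delta_k^T\Big(w_k\xi_kR_kv-\xi_k\sum_{l>k}w_l\xi_lq_l\Big).$$

We have $|A^{1/2}R_kv|\le1+|P_Nv|$ and $\sum_k\xi_k^2=|P_Nv|^2$. With powers of $w$ taken entrywise, it follows that

$$|\nabla F_w|\le2\zeta\sqrt{F_{w^2}},\qquad\zeta=\|T_0^{-1}\|\,(1+2|P_Nv|).$$

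Applying this bound to $w^2$ gives $|\nabla\sqrt{F_{w^2}}|\le\zeta|w|_\infty$.

Now $\|T_0^{-1}\|^2=\|(YY^T)^{-1}\|$ and $|P_Nv|\le\|T_0^{-1}\|\,|Yv|$. Lemma A.1 and Hölder's inequality give $\|\zeta\|_{2p}\le C/\sqrt r$ for $p\le cr$. By (5), $\mathbb EF_{w^2}\le C|w|^2/r$. Two applications of (10) yield

$$\big\|\sqrt{F_{w^2}}\big\|_{2p}\le C\frac{|w|+\sqrt p\,|w|_\infty}{\sqrt r},\qquad\|F_w-\mathbb EF_w\|_p\le C\frac{\sqrt p\,|w|+p|w|_\infty}r.$$

By (5) again,

$$\Big\|\sum_kw_k\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]-F_w^\circ\Big\|_2\le\frac{C|w|_1\sqrt N}{r^2}\le\frac{C|w|N}{r^2}.\tag{15}$$

This also bounds $|\mathbb EF_w-F_w^\circ|$, so (6) follows.

For (7), write $\xi_k=(y_k^Tv-y_k^TP_{k-1}v)/|z|$ with $z=R_{k-1}y_k$. We have $y_k^TP_{k-1}v\prec\sqrt{N/r}$, $|z|^2-r\prec N+\sqrt r$ and $|z|^{-2}\prec1/r$. Hence $\eta_k=\xi_k^2-(y_k^Tv)^2/r$ satisfies $\|\eta_k\|_2\le Cr^{-1}\sqrt{N/r}$. The variable in (7) is the sum of the variable in (15) and the martingale $\sum_kw_k(\eta_k-\mathbb E[\eta_k\mid\mathcal F_{k-1}])$. Orthogonality of the increments completes the proof. ∎

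### A.5. Proof of Lemma 4.3

For complex $|t|\le1/4$, we have $|\operatorname{tr}[tA(I+tA)^{-1}]-rt|\le r/12$. By Rouché's theorem, $t(s)$ extends holomorphically to $|s|<r/6$, with $|t(s)|<1/4$. On this disc, $|v^T(I-G(s))v|\le\sigma_v^2/3$. Cauchy's estimate bounds the $i$th Taylor coefficient of the derivative $v^T\Gamma(s)v$ by

$$(i+1)\frac{\sigma_v^2}3\Big(\frac6r\Big)^{i+1}\le\frac{2\sigma_v^2}r\Big(\frac{12}r\Big)^i .$$

Summing over $i\ge L$ gives the claim. ∎

## Appendix B. Proofs of the upper bounds

### B.1. Polynomial estimates

We use two classical inequalities [2]. Let $\varphi$ have degree at most $d$. If $|\varphi|\le1$ on $[0,1]$, Markov's inequality gives $|\varphi'|\le2d^2$ there. Bernstein's growth bound and Cauchy's estimate show that its coefficients are at most $6^d$ in absolute value. If $|\varphi|\le1$ on $[-1,1]$, they are at most $3^d$.

**Lemma B.1.** *Let $N\ge16L^2$. Every polynomial $\varphi$ of degree less than $L$ satisfies*

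$$\max_{[0,1]}\varphi^2\le\frac{32L^2}N\sum_{k\le N}\varphi(x_k)^2.\tag{16}$$

*The weights in (2) satisfy*

$$\Big(1-\frac{L^2}N\Big)\frac{L^2}N\le|w|^2\le\frac{L^2}N,\qquad|w|_\infty\le\frac{6L^2}N,\qquad|w|_1\le L.$$

*Proof.* By Markov's inequality, $|\varphi|$ is at least half its maximum on a subinterval of length $1/(4L^2)$. This interval contains at least $N/(8L^2)$ grid points, which proves (16).

The $i$th discrete Chebyshev polynomial on $\{0,\dots,N-1\}$ has absolute value $\prod_{j=1}^i(N-j)$ at zero. Its squared norm is $N\prod_{j=1}^i(N^2-j^2)/(2i+1)$ [21, Section 2.8]. Thus

$$|w|^2=\frac1N\sum_{i<L}(2i+1)\prod_{j=1}^i\frac{N-j}{N+j}.$$

Each product lies in $[1-L^2/N,1]$, which gives the bounds on $|w|$ and $|w|_1$. Least squares weights have the form $w_k=\varphi_0(x_k)$ with $\deg\varphi_0<L$. Applying (16) to $\varphi_0$ bounds $|w|_\infty$. ∎

### B.2. Proofs of Theorems 3.1 and 3.2 and Corollary 3.5

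The bound in Theorem 3.1 is trivial unless $2\le p\le cn/\Lambda^2$. We may therefore assume that $n$ is large, $N\asymp n$, $L\le C\Lambda$ and $N\ge16L^2$.

The weights reproduce the value at zero of every polynomial of degree less than $L$. Lemma 4.3 and (3) give

$$|mF_w^\circ-v^TA_*v|\le4L\,(12N/r_*)^L\,v^TA_*v\le4LN^{-1/2}\,v^TA_*v.\tag{17}$$

By (6) and Lemma B.1,

$$\|v^T(\hat A-A_*)v\|_p\le C\Big(L\sqrt{\frac pN}+\frac{pL^2}N\Big)v^TA_*v\le C\Lambda\sqrt{\frac pn}\;v^TA_*v .$$

Apply this to $e_i/\sqrt{(A_*)_{ii}}$, to $e_j/\sqrt{(A_*)_{jj}}$ and to their sum. The error of the clipped correlation is at most a constant times the largest of the three resulting errors. This proves the moment bound. The probability bound follows from Markov's inequality with $p=4\log m$ and a union bound.

Theorem 3.2 follows by Lemma 2.1(ii). For Corollary 3.5, apply both theorems to $X$ and $X^T$. After thresholding, each row of the symmetric error matrix has at most $d$ nonzero entries, each of size at most $2\lambda$. ∎

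### B.3. Upper bounds in Theorems 3.3, 3.4 and 3.6

For Theorem 3.3, apply Theorem 3.1 with $p=2$ and $r_*=1\vee(m/K)$.

In the setting of Theorem 3.4, rule (3) eventually selects $N=f$ and the given $L$. The bias in (17) is $O((f/m)^L)=o(f^{-1/2})$. Rescale the $y_k$ to have covariance $A_*$. By (7) and polarization,

$$(\hat A-A_*)_{ij}=\sum_kw_k\big(y_{ki}y_{kj}-(A_*)_{ij}\big)+o(f^{-1/2})$$

in mean square, uniformly over the class. Lemma B.1 gives $f|w|^2\to L^2$ and $|w|_\infty/|w|\to0$. The Lindeberg theorem and the delta method give the stated normal limit along any sequence of parameters. Theorem 3.1 with $p=4$ provides uniform integrability. The maximal risk is therefore at most $(L^2+o(1))/f$.

For Theorem 3.6 with $r_A\ge r_B$, apply Theorem 3.1 with $r_*=r_A$. Otherwise use $\rho(X^TX)$, as in [23]. The ratio $|Xv|^2/(v^TAv\operatorname{tr}B)$ has mean one and variance $2\|B\|_F^2/(\operatorname{tr}B)^2\le2/r_B$, so the risk is at most $C/r_B$. ∎

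### B.4. Upper bound in Theorem 3.7

*Analytic continuation.* Scale $A$ to have spectrum in $[1,K]$, and put $H=A-I$. With $x=t/(1+t)$, we have $G=(1-x)(I+xH)^{-1}$. Let $\mathsf s(x)=1-\operatorname{tr}G/m$ and $\Phi(s)=m\Gamma(ms)$. Then

$$\mathsf s'(x)=\frac1m\operatorname{tr}\big[A(I+xH)^{-2}\big],\qquad\Phi(\mathsf s(x))=\frac{A(I+xH)^{-2}}{\mathsf s'(x)} .$$

Suppose that a complex $x$ is within $1/(4K)$ of $x_0\in[0,1]$. For each eigenvalue $h$ of $H$, we have $1+xh=(1+x_0h)(1+\zeta)$ with $|\zeta|\le1/4$. Hence $\operatorname{Re}\mathsf s'\ge1/(2K^2)$ on this convex neighborhood of $[0,1]$, and so $|\mathsf s(x)-\mathsf s(x')|\ge|x-x'|/(2K^2)$ there.

It follows that $\mathsf s$ has a holomorphic inverse on the $1/(8K^3)$-neighborhood of $[0,1]$. On that set, $\Phi$ is holomorphic and $\|\Phi\|\le4K^3$. Also $\Phi(1)=\Omega_*$.

Let $a=1-e^{-b_K}$ and $\varrho=(1+a)/(2a)>1$. For $|z|\le\varrho$, the number $1-az$ has positive real part and modulus in $[e^{-b_K}/2,2]$. Thus $\chi(z)$ is at distance less than $2/b_K=1/(8K^3)$ from $[0,1]$. Since $\chi(1)=1$, Cauchy's estimate shows that the first $d$ Taylor coefficients of $\Phi\circ\chi$ sum to $\Omega_*+O(\varrho^{-d})$.

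Let $\Phi_i$ be the Taylor coefficients of $\Phi$ at zero. This partial sum equals $\sum_{i<d}\omega_i\Phi_i$, where $\omega_i$ is the sum of the first $d$ coefficients of $\chi^i$. The coefficients of $\chi$ are nonnegative, so $0\le\omega_i\le1$. Likewise, $\tilde\Omega=\sum_{i<d}\omega_i\gamma_1^{-i}\hat\Pi_i$ with $\gamma_1=N/m$.

*Estimation error.* We may assume that $m$ is large. Since $d+1\ge c\Lambda$, we may also assume $d\ge1$. Then $m\le N^{5/4}$ and $N\ge16L^2$.

By (16) and the coefficient bound, the weight vector that defines $\hat\Pi_i$ has Euclidean norm at most $12^L/\sqrt N$. Take a unit vector $v$ and $p=2\log m$. Proposition 4.2 and Lemma 4.3 give, for $i<d$,

$$\|v^T(\gamma_1^{-i}\hat\Pi_i-\Phi_i)v\|_p\le C\Big(\frac{144}{\gamma_1}\Big)^d\Big(\frac p{\sqrt N}+(12K\gamma_1)^{2d}\Big)\le C\big(pN^{-1/4}+2^{-d}\big).$$

Summing over $i$ yields $\|v^T(\tilde\Omega-\Omega_*)v\|_p\le Ce^{-cd}$. The diagonal entries of $\Omega_*$ are at least $1/K$, so the same bound holds for each entry of $\rho(\tilde\Omega)-\rho(\Omega)$. Taking the maximum over all entries costs a factor $m^{2/p}=e$. ∎

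## Appendix C. Proofs for Section 5

### C.1. Proof of Lemma 5.1

We use the Hunt–Stein argument in a form that also serves for Theorem 3.6.

**Lemma C.1.** *Let an amenable matrix Lie group $\mathcal G$ act linearly on $f\times m$ matrices. Consider absolutely continuous laws indexed by $\theta$, with targets $\rho_\theta\in[-1,1]$, and an estimator $\delta$. Suppose that for each compact $\mathcal K\subset\mathcal G$ there is $h\in\mathcal G$ such that*

$$\mathbb E_\theta(\delta(hgX)-\rho_\theta)^2\le R_0\qquad\text{for all }g\in\mathcal K\text{ and all }\theta .$$

*Then some invariant estimator has risk at most $R_0$ for all $\theta$.*

*Proof.* Clip $\delta$ to $[-1,1]$. Amenability provides compactly supported probability measures $\pi_j$ that are asymptotically right invariant in total variation [1]. Let $h_j$ correspond to the support of $\pi_j$, and put $\delta_j(x)=\int\delta(h_jgx)\,\pi_j(\mathrm dg)$.

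By convexity, $\delta_j$ has risk at most $R_0$. Also $\sup_x|\delta_j(gx)-\delta_j(x)|\to0$ for each $g$. A weak-star limit point in $L^\infty(\mathrm dx)$ is therefore almost invariant, and by lower semicontinuity it has risk at most $R_0$. It agrees almost everywhere with an invariant function [16, Theorem 6.5.1]. ∎

Apply Lemma C.1 to the laws $\mathcal N_{f,m}(0,A\otimes I)$ with $\kappa(A)\le K$, taking $h$ to be the identity. Use the action $X\mapsto TXU^T$, where $T$ is invertible and lower triangular, and $U$ is orthogonal and fixes $e_1,e_2$. This group is the product of a solvable group and a compact group, so it is amenable. It preserves the parameter class and both targets.

The action of $T$ reduces almost every $X$ to the matrix with rows $\pm q_1,\dots,\pm q_n$, with any signs, followed by zero rows. An invariant estimator is thus a function of $(q_kq_k^T)$, and its risk is free of $B$. By orthonormality, the first two coordinates of the $q_k$ determine the Gram matrix of the remaining coordinates. They therefore determine the orbit under $U$, so the estimator is also a function of $(u_k)$. ∎

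### C.2. Proof of Proposition 5.2

Write $H=H_\theta$, $R=R_k$, $j=m-k$ and $\lambda=j/m$. Put $j_0=\lceil\sqrt m\rceil$ and $k_0=m-j_0$.

*The kernel.* Given independent $a_k\sim\mathcal N(0,\Psi_\theta(k/m))$, draw independent $s_k^2\sim\chi^2_{m-k-\ell}$. For $k<n\wedge k_0$, set

$$u_{k+1}=\Big(I-\sum_{l\le k}u_lu_l^T\Big)^{1/2}\frac{a_k}{\sqrt{|a_k|^2+s_k^2}}.\tag{18}$$

If $n>k_0$, draw the remaining vectors from their conditional law under $A=I$. That law depends on the past only through $I-\sum_{l\le k_0}u_lu_l^T$. This defines $\mathbb Q_\theta$.

*Step 1: the projection.* Both $A_\theta$ and its inverse have effective rank at least $3m/4$, so (4) applies for $k\le m/2$. For $k>m/2$, apply Lemma 2.1(ii) and use the identity $G_A(k)=I-G_{A^{-1}}(m-k)$.

We also have $G(k)=(1-x)(I+xH)^{-1}$ for some $x\in[0,1]$. Its trace is $j$, so $1-x=\lambda(1+O(\ell/m))$. Put $\tilde G=\lambda(I+(k/m)H)^{-1}$ and $\Delta=R-\tilde G$. For fixed unit vectors $u,v$, we obtain

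$$\|u^T\Delta v\|_8\le C\eta,\qquad\eta=\frac{\sqrt{(k\wedge j)+1}+\ell}m .\tag{19}$$

For $k\le k_0$, we have $\eta/\lambda\le Cj^{-1/2}$ and $\eta^2/\lambda\le C/m$.

*Step 2: the conditional covariance.* Let $k<k_0$. The matrix $\tilde W=RW(W^TRW)^{-1/2}$ has orthonormal columns. Put

$$\Sigma_k=\tilde W^TA_\theta\tilde W=I+(W^TRW)^{-1/2}\,W^TRHRW\,(W^TRW)^{-1/2}.$$

Then $\|\Sigma_k-I\|\le\epsilon$. Replacing $R$ by $\tilde G$ in the last expression gives exactly $\Psi_\theta(k/m)$. Since $H$ has rank at most $\ell$, (19) gives

$$\big\|\,\|W^T(RHR-\tilde GH\tilde G)W\|_F\big\|_2\le C(\lambda\eta+\ell\eta^2).$$

On the event $\|W^T\Delta W\|\le\lambda/4$, both $W^TRW$ and $W^T\tilde GW$ are comparable to $\lambda I$. Also $\|\tilde GH\tilde G\|\le\lambda^2$. On this event, therefore,

$$\|\Sigma_k-\Psi_\theta(k/m)\|_F\le C\|W^T\Delta W\|+C\lambda^{-1}\|W^T(RHR-\tilde GH\tilde G)W\|_F.$$

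The complementary event has probability at most $C(\eta/\lambda)^8\le C/m^2$. Hence

$$\mathbb E\|\Sigma_k-\Psi_\theta(k/m)\|_F^2\le C(k+\ell^2)/m^2.\tag{20}$$

*Step 3: one observation.* Condition on $\mathcal F_k$. Decompose $Ry_{k+1}=\tilde Wa+b_1+b_0$ orthogonally, where $b_1\in RS$ and $b_0\perp RS$. Then $a\sim\mathcal N(0,\Sigma_k)$, and $|b_0|^2\sim\chi^2_{j-\ell}$ is independent of $(a,b_1)$. Since $W^TRW=I-\sum_{l\le k}u_lu_l^T$, the true $u_{k+1}$ is given by (18) with $a_k=a$ and $s_k=|b|$, where $b=b_0+b_1$. Formula (18) depends on $(a_k,s_k)$ only through $a_k/s_k$.

Let $P$, $Q$ and $Q'$ be the laws of $a/|b|$, $a/|b_0|$ and $a'/|b_0|$, where $a'\sim\mathcal N(0,\Psi_{\theta'}(k/m))$ is independent of $b_0$. The Donsker–Varadhan inequality, applied to $\log(\mathrm dQ/\mathrm dQ')$, gives

$$\mathrm{KL}(P\|Q')\le2\,\mathrm{KL}(P\|Q)+\log\mathbb E_Q\frac{\mathrm dQ}{\mathrm dQ'}.$$

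By data processing, the last term is at most the Rényi divergence of order two between $a$ and $a'$. Both covariances are within $2\epsilon$ of $I$, so this divergence is at most $C\|\Sigma_k-\Psi_{\theta'}(k/m)\|_F^2$.

To bound $\mathrm{KL}(P\|Q)$, condition further on $(b_0,b_1)$. Then $a$ is Gaussian, with mean of length at most $|b_1|$ and covariance at least $(1-\epsilon)I$. The two conditional laws differ by the scale factor $(1+\xi)^{-1/2}$, where $\xi=|b_1|^2/|b_0|^2$. Their divergence is at most

$$\log(1+\xi)-\frac\xi{1+\xi}+C\xi^2|b_1|^2\le C\xi^2(1+|b_1|^2).$$

Taking expectations gives $\mathrm{KL}(P\|Q)\le C\ell^3/j^2$.

*Step 4: the last observations.* Given $\mathcal F_{k_0}$, the remaining $u_k$ are functions of at most $j_0$ independent $\mathcal N(0,R+RHR)$ vectors. Under the reference law these vectors are $\mathcal N(0,R)$. The conditional divergence is therefore at most $Cj_0\|RHR\|_F^2$.

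For an orthonormal eigenbasis $(z_i)$ of $H$ on $S$, we have $\|RHR\|_F\le\sum_iz_i^TRz_i$. By (19), the expected divergence is at most $Cj_0(\ell j_0/m)^2\le C\ell^2/\sqrt m$.

Finally, apply the chain rule to $(u_k)$. By convexity, conditioning on $\mathcal F_k$ in place of $u_1,\dots,u_k$ can only increase each expected term. Sum the bounds of Steps 3 and 4, using (20) and $\sum_{j>j_0}j^{-2}\le m^{-1/2}$. ∎

## Appendix D. Proofs of the lower bounds

We use the following form of Fano's inequality.

**(F)** *If $\mathrm{KL}(\mathbb P_\theta\|\mathbb Q_0)\le C_1$ for all $|\theta|\le\theta_0$, then every estimator of $\theta$ has maximal squared error at least $c(C_1)\,\theta_0^2$.*

To see this, take $\lceil4e^{2C_1}\rceil$ equally spaced values of $\theta$. The mutual information is at most $C_1$, so every test among them errs with average probability at least $1/2$.

For Theorems 3.3 and 3.7 we may assume that $n=f\wedge m$ exceeds a constant depending on $K$. Otherwise, by Lemma 5.1, the estimator uses a bounded number of independent rows, and a two-point argument gives a constant lower bound. In each construction below $\ell\le C\log m$, so Proposition 5.2 applies.

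### D.1. A least favorable measure

Let $\gamma_0=n/m$, and let $L\le1+\log n$ be a positive integer. Take the weights $w_k=\varphi_0(x_k)$ with $N=n$, and put $\varphi=\varphi_0/|w|^2$. Since $\varphi_0(0)=\sum_kw_k\varphi_0(x_k)=|w|^2$, Lemma B.1 gives

$$\varphi(0)=1,\qquad\sum_{k<n}\varphi(k/n)^2=\frac n{L^2}\big(1+O(L^2/n)\big),\qquad\max_{[0,1]}|\varphi|\le6.\tag{21}$$

Write $-\int_0^x\varphi(y/\gamma_0)\,\mathrm dy=\sum_ic_ix^i$. Then $c_0=0$, $c_1=-1$ and $|c_i|\le6^L\gamma_0^{1-L}$, and $c_i=0$ for $i>L$. Put

$$d=L+\Big\lceil\frac{\log n}{\log(1/(2\epsilon\gamma_0))}\Big\rceil .$$

Consider the linear functional $(-h)^i\mapsto c_i$ on polynomials of degree at most $d$, with the supremum norm on $[-\epsilon,\epsilon]$. By the coefficient bound in B.1, its norm is at most $3^d\sum_i|c_i|\epsilon^{-i}$. The Hahn–Banach and Carathéodory theorems give a signed measure $\nu$ with at most $d+2$ atoms such that

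$$\int(-h)^i\,\nu(\mathrm dh)=c_i\quad(0\le i\le d),\qquad\|\nu\|\le3^d(12/\epsilon)^L\gamma_0^{1-L}.\tag{22}$$

It has total mass zero, and (8) gives $\rho_{12}(A_\theta)=\theta$.

Suppose that $\|\nu\|\le\sqrt n$. For $0\le x\le\gamma_0$, the power series of $g_\nu$ gives

$$|g_\nu'(x)+\varphi(x/\gamma_0)|\le\|\nu\|\sum_{i>d}i\epsilon^i\gamma_0^{i-1}\le\|\nu\|(2\epsilon\gamma_0)^d\le n^{-1/2}.\tag{23}$$

By (21) and Markov's inequality for polynomials, $\int_0^1|\varphi|\le C/L+CL^2/n\le C/L$. Integrating (23) gives

$$|g_\nu(x)|\le C\gamma_0/L.\tag{24}$$

### D.2. Proof of Theorem 3.3

Take

$$L=1+\Big\lfloor\frac{\log n}{10\log(36/(\epsilon\gamma_0))}\Big\rfloor\asymp\Lambda(n,m).$$

Since $2\epsilon\le3^{-10}$, we have $3^d\le3^{L+1}n^{1/10}$. Then (22) gives $\|\nu\|\le Cn^{1/5}$, so $A_\theta$ is defined for $|\theta|\le L/\sqrt n$. By (9), (21), (23) and (24),

$$\sum_{k<n}\|\Psi_\theta(k/m)-\Psi_0(k/m)\|_F^2\le C\theta^2n/L^2\le C.$$

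Proposition 5.2, (F) and Lemma 5.1 give $\mathcal R\ge cL^2/n$.

If $f\ge m-1$, Lemma 5.1 reduces both problems to functions of $(q_kq_k^T)_{k\le m}$. The class $\kappa(A)\le K$ is closed under inversion. By Lemma 2.1(ii), reversing the sequence turns either problem into the other. Hence $\mathcal R^\dagger=\mathcal R$. ∎

### D.3. Proof of Theorem 3.4

Here $n=f$, $\gamma_0\to0$ and $L$ is fixed, so $d$ is bounded. Since $\gamma>(2L-2)/(2L-1)$, (22) gives $\|\nu\|=O((m/f)^{L-1})=o(\sqrt f)$. For any fixed $J$, the family is therefore eventually defined on $|\theta|\le J/\sqrt f$.

Proposition 5.2 with $\theta'=\theta$ shows that $\mathbb P_\theta$ and $\mathbb Q_\theta$ are uniformly $o(1)$ apart in total variation. Clip the estimator to the parameter interval, so that the loss $f(\hat\theta-\theta)^2$ is at most $4J^2$. Its risk under $\mathbb P_\theta$ then differs by $o(1)$ from the risk of a randomized estimator in the Gaussian product experiment.

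Let $\psi^\pm=\psi_{\mu_0\pm\theta\nu}$, and recall that $\mu_0\pm\theta\nu$ has mean $\pm\theta$. By (23) and (24), uniformly for $x\le\gamma_0$ and $|\theta|\le J/\sqrt f$,

$$\psi^\pm(x)=1+o(1),\qquad\partial_\theta\psi^\pm(x)=\pm\varphi(x/\gamma_0)+o(1).$$

The Fisher information of the Gaussian experiment is thus

$$\sum_{k<f}\sum_\pm\frac12\Big(\frac{\partial_\theta\psi^\pm}{\psi^\pm}(k/m)\Big)^2=\sum_{k<f}\varphi(k/f)^2+o(f)=(1+o(1))\frac f{L^2}.$$

The van Trees inequality [9] bounds the Bayes risk below by the reciprocal of the sum of the average information and the information of the prior. A squared cosine prior on the interval has information $\pi^2f/J^2$. Hence

$$\liminf f\,\mathcal R(f,m)\ge\big(L^{-2}+\pi^2J^{-2}\big)^{-1}.$$

Letting $J\to\infty$ matches the upper bound in B.3. ∎

### D.4. Proof of Theorem 3.6

Let $A_\theta=I+\theta(e_1e_2^T+e_2e_1^T)$ for $|\theta|\le1/2$. By a two-point argument, estimating $\theta$ from $k$ independent rows has risk at least $c/k$. Put $n_1=\lceil2(r_A\vee r_B)\rceil$ and $n_2=n_1\wedge m$. If $f\le n_1$, the choice $B=I$ proves the claim.

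Otherwise, apply Lemma C.1 to the laws $\mathcal N_{f,m}(0,A_\theta\otimes I)$ and the action $X\mapsto TXU^T$. Here $T$ and $U$ are invertible lower triangular matrices whose leading blocks, of sizes $n_1$ and $n_2$, are identities. This group is solvable and preserves $\rho_{12}$.

Let $h$ multiply the remaining rows and columns by $\eta$. As $\eta\to0$, the row covariance of $hgX$ has effective rank tending to $n_1>r_B$. The column covariance has effective rank tending to $n_2/(1+|\theta|)\ge4r_A/3$. Both limits are uniform over $\theta$ and over compact sets of $g$. So the hypothesis of Lemma C.1 holds with $R_0$ equal to the maximal risk over the class.

By Gaussian elimination, the orbit of almost every $X$ is determined by its leading $n_1\times n_2$ block. An invariant estimator therefore uses only $n_1\le3n$ independent rows, and $R_0\ge c/n$. ∎

### D.5. Proof of Theorem 3.7

Let $d=\lceil\Lambda\rceil$ and $\nu=2^{-d}\sum_{i=0}^d(-1)^i\binom di\delta_{i\epsilon/d}$. This measure has total mass zero and $\|\nu\|=1$. By partial fractions,

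$$g_\nu(x)=\frac{d!\,(\epsilon x/2d)^d}{\prod_{i=0}^d(1+i\epsilon x/d)}.$$

Hence $g_\nu(1)\ge(\epsilon/6)^d$. For $x\le\gamma_0=n/m$,

$$|g_\nu(x)|+|g_\nu'(x)|\le2d(\epsilon/2)^d\gamma_0^{d-1}\le(\gamma_0/e)^{d-1}\le1/n .$$

By (9) and Proposition 5.2, $\mathrm{KL}(\mathbb P_\theta\|\mathbb Q_0)\le C$ for $|\theta|\le1/2$. Now (F), (8) and Lemma 5.1 give $\mathcal R^\dagger\ge c(\epsilon/6)^{2d}\ge ce^{-C\Lambda}$. The upper bound was proved in B.4. ∎
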